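# Finite-Particle Lower Bounds for Regularized Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** He et al. (2026) proved finite-particle rates for regularized Stein variational gradient descent (R-SVGD) in a regularized Fisher information. They transferred these rates to the true Fisher information of the annealed empirical measure under a source condition that makes the two quantities comparable. We show that, over targets with bounded Hessian, the two obey a reciprocal inequality. In dimension $d\ge3$, if $N$ particles attain regularized Fisher information $\mathcal E$ on one target, then the true Fisher information is at least of order $d^2/(N^2\mathcal E)$ on a nearby target. Hence no kernel, regularization parameter or horizon brings both below order $d/N$. For the Gaussian kernel and the horizon $N^{2/3}$, where the conditional rate is $N^{-2/3}$, the true Fisher information can grow like $N^{1/3-o(1)}$ or faster. This happens for smooth, strongly log-concave, nearly Gaussian targets, even when the particles start as exact samples. We also construct a fixed target on which it is infinite for every $N$.

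## 1 Introduction

Let $\pi_V\propto e^{-V}$ be a density on $\mathbb R^d$ that is to be sampled using evaluations of $\nabla V$. The Wasserstein gradient flow of $\mathrm{KL}(\cdot|\pi_V)$ (Jordan et al., 1998) dissipates the Fisher information
$$I(\rho|\pi_V)=\int\Big|\nabla\log\frac{\rho}{\pi_V}\Big|^2\,d\rho .$$
Its average over $[0,T]$ therefore has Fisher information $O(1/T)$. Averaged Langevin Monte Carlo also converges in this metric, and needs no regularity beyond a Lipschitz $\nabla V$ (Balasubramanian et al., 2022). We ask whether deterministic Stein methods can do the same.

Stein variational gradient descent (SVGD; Liu and Wang, 2016) dissipates a kernelized version of $I$, the squared kernel Stein discrepancy (KSD). Shi and Mackey (2023) gave its first finite-particle rate. Banerjee et al. (2025) improved the rate for $\mathrm{KSD}^2$ to $1/N$, and Liu et al. (2027) weakened the assumptions needed in discrete time.

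To get closer to the Wasserstein flow, He et al. (2024) preconditioned SVGD by a resolvent with parameter $\nu\in(0,1]$. The resulting method, R-SVGD, dissipates a regularized Fisher information $I_{\nu,\mathrm{Stein}}$. For $N$ particles and fixed $\nu$, He et al. (2026, Theorem 1) bound its time average by
$$O\Big(\frac1T+\frac dN+\frac{dT^2}{N^2}\Big).$$
Their Theorem 3 gives the same bound for the true Fisher information of the annealed measure, that is, the empirical measure averaged over time and initialization. The choice $T=N^{2/3}$ yields the rate $N^{-2/3}$. That theorem assumes a *source condition* along the whole trajectory, which makes $I$ and $I_{\nu,\mathrm{Stein}}$ equivalent for the expected empirical measure.

One may ask whether the source condition can be removed, perhaps at the cost of a slower rate, and whether the term $d/N$ can be reduced. We show that without the condition even convergence fails. We also show that an unconditional bound on both metrics cannot be smaller than order $d/N$. Both facts come from one inequality, according to which fast convergence in $I_{\nu,\mathrm{Stein}}$ forces a large worst-case value of $I$.

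**Table 1.** Finite-particle results.

| Work | Method | Metric | Result |
|---|---|---|---|
| Shi and Mackey (2023) | SVGD | $\mathrm{KSD}^2$ | $O(1/\log\log N)$ |
| Banerjee et al. (2025), Liu et al. (2027) | SVGD | $\mathrm{KSD}^2$ | $O(1/N)$ |
| He et al. (2026) | R-SVGD, $T=N^{2/3}$ | $I$ | $O(N^{-2/3})$ under the source condition |
| **Corollary 1** | R-SVGD, any tuning | $\max\{I,I_{\nu,\mathrm{Stein}}\}$ | $\Omega(d/N)$ in the worst case |
| **Corollary 2** | R-SVGD, Gaussian kernel, $T=N^{2/3}$ | $I$ | $\ge N^{1/3-o(1)}$ in the worst case |
| **Theorem 3** | R-SVGD, Gaussian kernel of bandwidth $<1$ | $I$ | $\infty$ for all $N$, on one target |

### 1.1 R-SVGD Algorithm

Write $X=(x^1,\dots,x^N)\in\mathbb R^{dN}$ and $\nabla V(X)=(\nabla V(x^i))_i$. Matrices of size $N\times N$ act on the particle index. For a kernel $k$, set
$$K=(k(x^i,x^j))_{i,j},\qquad K_\nu=\Big(\tfrac{1-\nu}NK+\nu I_N\Big)^{-1},\qquad M=\tfrac1NK_\nu K .$$
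The finite-particle regularized flow (R-SVGF) is
$$\dot X=F(X):=-M(X)\nabla V(X)+F_{\rm rep}(X),\qquad F_{\rm rep}=K_\nu\Big(\frac1N\sum_j\nabla_2k(x^i,x^j)\Big)_i. \tag{1}$$
The R-SVGD algorithm is its Euler scheme $X_{n+1}=X_n+hF(X_n)$. Taking $\nu=1$ gives SVGD. The entry $M_{ii}$ measures how strongly particle $i$ reacts to the gradient at its own position.

### 1.2 Main challenges

Add to $V$ ripples of width $\delta$ and height $a\delta^2$. The Hessian changes by $O(a)$, however small $\delta$ is. A particle with speed $u$ crosses a ripple in time $\delta/u$ and is deflected by about $aM_{ii}\delta^2/u$. This modulates its law by a relative amount $aM_{ii}\delta/u$ at wavelength $\delta$. The resulting Fisher information is $(aM_{ii}/u)^2$, which does not vanish as $\delta\to0$. Since $M_{ii}\ge1/N$ and $I_{\nu,\mathrm{Stein}}$ dominates the mean squared speed, this suggests a reciprocal inequality.

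The first difficulty is that particles may stall, or retrace paths that they or other particles have already followed. Both effects produce terms of unknown sign. We remove them by a preliminary generic perturbation of the potential, which is where $d\ge3$ is used.

The second difficulty is that divergence requires speeds below $1/N$, whereas the entropy estimates cited above give only $N^{-1/2}$. For the Gaussian kernel and target, we prove that the speed decays like $N^{-1/2+o(1)}/t$ on average, until times close to $\nu N$.

## 2 Lower Bounds for Finite-Particle R-SVGF

We use the kernel and potential classes of He et al. (2026), with the kernel normalized on the diagonal.

**Assumption 1.** The kernel $k$ is symmetric, positive semidefinite and $C^2$. Its partial derivatives up to order two are bounded by $B$, and $k(x,x)=1$.

**Assumption 2.** The potential $V$ is $C^2$ with bounded Hessian, and $e^{-V}$ is integrable.

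**Assumption 3.** The initial configuration $X_0$ has a density $p_0^N(X)\le Ce^{-c|X|^2}$ for some $c,C>0$, which may depend on $N$.

Let $\mathcal H$ be the $\mathbb R^d$-valued reproducing kernel Hilbert space of $k$. Let $\mathcal A_V\phi=\nabla\cdot\phi-\nabla V\cdot\phi$, and write $\rho(f)=\int f\,d\rho$. In variational form,
$$I_{\nu,\mathrm{Stein}}(\rho|\pi_V)=\max_{\phi\in\mathcal H}\big\{2\rho(\mathcal A_V\phi)-(1-\nu)\rho(|\phi|^2)-\nu\|\phi\|_{\mathcal H}^2\big\}. \tag{2}$$
Let $\rho^N_t$ be the empirical measure of (1), and let $\mu^N_{av}=\frac1T\int_0^T\mathbb E\rho^N_t\,dt$ be the annealed measure. The two quantities bounded by He et al. (2026) are
$$\mathcal E(V)=\frac1T\int_0^T\mathbb E\,I_{\nu,\mathrm{Stein}}(\rho_t^N|\pi_V)\,dt,\qquad \mathcal F(V)=I(\mu^N_{av}|\pi_V). \tag{3}$$
In both, the dynamics is run with the correct potential $V$.

We take worst cases over the neighborhoods
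$$\mathcal V_a(V_0)=\big\{V_0+\psi:\ \psi\in C_b^\infty,\ \|\psi\|_{C^2}\le a\big\}.$$
Here $\|\psi\|_{C^2}=\sup_x\max\{|\psi|,|\nabla\psi|,\|\nabla^2\psi\|_{\rm op}\}$, and $C_b^\infty$ means that all derivatives are bounded. Two initializations are allowed.

- In a *fixed start*, every target uses the same $p_0^N$.
- In an *exact start*, the run with potential $V$ uses $p_0^N=\pi_V^{\otimes N}$.

### 2.1 A reciprocal inequality for the two Fisher informations

The relevant functional of the dynamics is
$$\Theta(V)=\frac1{NT}\sum_{i=1}^N\mathbb E\int_0^T\frac{M_{ii}(X(t))}{|\dot x^i(t)|}\,dt\in(0,\infty].$$

**Theorem 1.** Let $d\ge3$, and let $k$, $V_0$ and $p_0^N$ satisfy Assumptions 1–3, with a fixed or an exact start. For all $N\ge1$, $\nu\in(0,1]$, $T>0$ and $a>0$,
$$\sup_{V\in\mathcal V_a(V_0)}\mathcal F(V)\ \ge\ c_0\,a^2d^2\,\Theta(V_0)^2\ \ge\ \frac{c_0\,a^2d^2}{N^2\,\mathcal E(V_0)}, \tag{4}$$
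where $c_0>0$ is an absolute constant.

The constant does not depend on $B$. The theorem therefore covers kernels tuned to $N$, $T$ and $V_0$.

**Corollary 1.** In the setting of Theorem 1,
$$\sup_{V\in\mathcal V_a(V_0)}\max\{\mathcal E(V),\mathcal F(V)\}\ge\sqrt{c_0}\,\frac{ad}N .$$

**Remark 1 (The term $d/N$).** The self-interaction term in Theorems 1 and 3 of He et al. (2026) has order $d/N$. By Corollary 1, an unconditional bound on both quantities cannot have smaller order in either $d$ or $N$.

For $\nu=1$, Theorem 1 of Banerjee et al. (2025) gives
$$\mathcal E(V)\le\frac{\mathrm{KL}(p_0^N|\pi_V^{\otimes N})}{NT}+\frac1N\sup_z\{\Delta V(z)-\Delta_2k(z,z)\}$$
for our normalized kernels. With an exact start and $V_0=|x|^2/2$, this is at most $(1+B)d/N$. Then (4) gives $\sup\mathcal F\ge c_0a^2d/((1+B)N)$ at every horizon.

### 2.2 Divergence in Fisher information

Let $\gamma$ be the standard Gaussian law and $V_\gamma=|x|^2/2$. For $a\le1/2$, every potential in $\mathcal V_a(V_\gamma)$ has Hessian between $1/2$ and $3/2$. The Gaussian kernel of bandwidth $\ell$ is $k(x,y)=e^{-|x-y|^2/(2\ell^2)}$.

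**Theorem 2.** Fix $d\ge3$, $a\in(0,1/2]$, $\epsilon\in(0,1)$ and a Gaussian kernel of any bandwidth. Use an exact start or the fixed start $\gamma^{\otimes N}$. There is $N_0$ such that the following holds for $N\ge N_0$. If $T_0:=\min\{T,\nu N^{1-\epsilon}\}\ge1$, then some $V\in\mathcal V_a(V_\gamma)$ satisfies
$$I(\mu_{av}^N|\pi_V)\ \ge\ \frac{T_0^4}{T^2N^{1+\epsilon}}. \tag{5}$$
For any fixed $k\in C_b^\infty$ satisfying Assumption 1, the same holds with $T_0^3$ in place of $T_0^4$.

For $T\le\nu N^{1-\epsilon}$, the bound (5) equals $T^2/N^{1+\epsilon}$, which increases with the length of the run.

**Corollary 2.** In the setting of Theorem 2, with the Gaussian kernel:

1. If $T=N^{2/3}$ and $\nu\ge N^{-c}$ for a fixed $c<1/3$, then $\sup_{\mathcal V_a(V_\gamma)}\mathcal F\ge N^{1/3-o(1)}$.
2. If $\nu$ is bounded away from zero and $T=N^\alpha$ with $\frac12<\alpha<\frac32$, then $\sup_{\mathcal V_a(V_\gamma)}\mathcal F\ge N^{1-2|\alpha-1|-o(1)}\to\infty$.

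**Remark 2 (The source condition).** For fixed $\nu$, the constants in the $N^{-2/3}$ bound of He et al. (2026) are uniform over $\mathcal V_a(V_\gamma)$. Their source condition therefore cannot follow from strong log-concavity, closeness to a Gaussian and exact initialization taken together. For other smooth kernels, such as the inverse multiquadric, Theorem 2 gives $N^{-1/3-o(1)}$ at $T=N^{2/3}$. This also excludes an unconditional rate $N^{-2/3}$.

The bound in Theorem 2 comes from typical configurations, and the target depends on $(N,\nu,T)$. By using rare configurations and giving up convexity, we obtain a single target for all $N$.

**Theorem 3.** Let $d\ge3$, let $k$ be Gaussian with bandwidth $\ell<1$, and let $p_0^N=\gamma^{\otimes N}$. For any sequences $\nu_N\in(0,1]$ and $T_N>0$, there is a potential $V$ satisfying Assumption 2 and $|x|^2/4-1\le V(x)\le|x|^2+1$ such that
$$I(\mu^N_{av}|\pi_V)=\infty\qquad\text{for every }N\ge1.$$

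**Remark 3 (Scope).** The examples have bounded Hessians but no uniform bound on third derivatives. They do not exclude rates under stronger smoothness assumptions, and they give no lower bound in $W_1$. We do not claim that the exponents in (5) are optimal.

## 3 Lower Bounds for the R-SVGD Algorithm

The continuous-time bounds pass to the algorithm when the step size is small. Run R-SVGD with constant $\nu$ and step $h=T/n$. Let $\mu^N_j$ be the expected empirical measure after $j$ steps.

**Theorem 4.** Under Assumptions 1–3,
$$\liminf_{n\to\infty}\frac1n\sum_{j=0}^{n-1}I(\mu^N_j|\pi_V)\ \ge\ \liminf_{n\to\infty}I\Big(\frac1n\sum_{j=0}^{n-1}\mu^N_j\,\Big|\,\pi_V\Big)\ \ge\ \mathcal F(V).$$

In particular, on the targets of Theorem 2, half of the bound (5) holds for the algorithm at all sufficiently small step sizes. The threshold on the step size is not explicit. We make no claim about the particular step sizes in Corollary 2 of He et al. (2026).

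## A Additional Related Works

Chewi et al. (2023) and Chewi and Wibisono (2026) study the query complexity of sampling in Fisher information. Our bounds concern one family of algorithms, and Theorem 2 uses targets that are easy for Langevin methods. Ba et al. (2022) trace the variance collapse of SVGD in high dimension to a bias of its deterministic updates. In our results the dimension can stay fixed while $N\to\infty$.

Carrillo and Skrzeczkowski (2025) prove near-equilibrium stability of SVGD for times of order $\sqrt N$, which is the closest precedent we know for Lemma 3 below. Chizat et al. (2026) obtain local mean-field rates. Balasubramanian et al. (2026) prove propagation of chaos uniformly in the averaging horizon.

The expansion in Lemma 2 follows the idea of Kesten and Papanicolaou (1979), who study a particle carried by a constant drift through a weak random field. There, as here, the effect of the field is an integral of its covariance along the unperturbed path. Our drift comes from an interacting system and can be arbitrarily small, so we prove the required statement directly. Lemma 1 uses the standard parametric transversality argument.

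## B Notations and Preliminaries

**The flow.** The maps $M$ and $F_{\rm rep}$ are $C^1$ and bounded, with bounded derivatives. Hence $F$ is $C^1$ and $|F|+\|DF\|\le C(1+|X|)$. The flow exists for all real times, and $1+|X(t)|\le C(1+|X_0|)$ on $[0,T]$.

Let $J(t,s)$ be the derivative of $X(t)$ with respect to $X(s)$. Put $G(t,s)=J(t,s)M(X(s))$. Its $d\times d$ blocks satisfy $G_{ii}(s,s)=M_{ii}I_d$.

The matrix $K/N$ is positive semidefinite with trace one. Thus $K_\nu\succeq I_N$, and since the two matrices commute, $M\succeq K/N$. In particular $M_{ii}\ge1/N$.

**The velocity field.** The maximizer $v$ in (2) is characterized by
$$\nu\langle v,\phi\rangle_{\mathcal H}+(1-\nu)\rho(v\cdot\phi)=\rho(\mathcal A_V\phi),\qquad\phi\in\mathcal H. \tag{6}$$
For $\rho=\rho_t^N$, testing with $\phi=k(\cdot,x^i)e$ shows that (1) is $\dot x^i=v_t(x^i)$. Since $|v(x)|\le\|v\|_{\mathcal H}$,
$$I_{\nu,\mathrm{Stein}}(\rho|\pi_V)=\rho(\mathcal A_Vv)=\nu\|v\|_{\mathcal H}^2+(1-\nu)\rho(|v|^2)\ge\rho(|v|^2). \tag{7}$$

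**Lower semicontinuity.** As usual, $I(\mu|\pi_V)=\infty$ if the weak score does not exist in $L^2(\mu)$. Integration by parts and the Riesz representation theorem give
$$I(\mu|\pi_V)=\sup_{\phi\in C_c^1}\{2\mu(\mathcal A_V\phi)-\mu(|\phi|^2)\}. \tag{8}$$
Annealed measures have finite first moments. A cutoff argument therefore gives $\mu^N_{av}(\mathcal A_V\phi)\le\|\phi\|_\infty\sqrt{\mathcal F(V)}$ for $\phi\in C^1_b$.

Suppose $V_n\to V$ in $C^1_{\rm loc}$, with all potentials satisfying Assumption 2. Then trajectories and velocities converge uniformly on $[0,T]$ for each $X_0$. With a fixed start, the annealed measures converge weakly, and (8) gives $\mathcal F(V)\le\liminf\mathcal F(V_n)$. Fatou's lemma gives $\Theta(V)\le\liminf\Theta(V_n)$. Both inequalities hold for an exact start if also $V_n-V\to0$ uniformly.

## C Proofs for Section 2

In each subsection the theorem is deduced first, and the lemmas it uses are proved afterwards.

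### C.1 The reciprocal inequality

Let $D=\lfloor d/3\rfloor\ge d/5$. For $b\le D$, let $P_b:\mathbb R^d\to\mathbb R^3$ select the $b$-th triple of coordinates. Call a potential *regular* if its dynamics has the following two properties.

- **(R1)** $\mathbb E[e^{C|X_0|}Q]<\infty$ for every $C$, where
$$Q=\sum_{i,b}\Big(|P_b\dot x^i(0)|^{-2}+|P_b\dot x^i(T)|^{-2}+\int_0^T|P_b\dot x^i(t)|^{-2}dt\Big).$$
- **(R2)** Almost surely, for each $b$, the map $(i,t)\mapsto P_bx^i(t)$ is injective on $[N]\times[0,T]$.

Velocities are Lipschitz in time, so $Q<\infty$ implies that no $P_b\dot x^i$ vanishes on $[0,T]$.

Fix a nonzero radial function $\beta\ge0$ in $C_c^\infty(\mathbb R^3)$, supported in $\{|y|<1/2\}$, with $\|\beta\|_{C^2}\le1$. Take independent uniform signs $\sigma_{b,z}$ and independent uniform shifts $U_b\in[0,1]^3$, and define
$$w(y)=\sum_{b=1}^D\sum_{z\in\mathbb Z^3}\sigma_{b,z}\,\beta(P_by-z-U_b).$$
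Then $|w|\le D$, $|\nabla w|\le\sqrt D$ and $\|\nabla^2w\|_{\rm op}\le1$. Write $\mathbb E_w$ for expectation over this field. It is centered, and
$$\mathbb E_w[w(y)w(y')]=\sum_b\Gamma(P_b(y-y')),\qquad\Gamma=\beta*\beta.$$
Set
$$\kappa=\int_0^\infty(\Delta^2\Gamma)(se_1)\,ds=\frac12\int_{\mathbb R^2}\Big(\Delta_z\int_{\mathbb R}\beta(s,z)\,ds\Big)^2dz.$$
We have $\kappa>0$, because a nonzero compactly supported function is not harmonic.

**Proof of Theorem 1 and Corollary 1.** Let $S$ be the supremum in (4). By mollification and lower semicontinuity, $\mathcal F(V_0+\psi)\le S$ for every $\psi\in C^2$ with $\|\psi\|_{C^2}\le a$.

Let $V$ be regular with $\|V-V_0\|_{C^2}\le a/2$. Put
$$V_\delta=V+\tfrac a2\delta^2w(\cdot/\delta),\qquad\phi_\delta=(\nabla w)(\cdot/\delta),$$
and let $\mu_\delta$ be the annealed measure for $V_\delta$. For small $\delta$ and every realization of $w$, we have $\mathcal F(V_\delta)\le S$. Hence $\mu_\delta(\mathcal A_{V_\delta}\phi_\delta)\le\sqrt{DS}$.

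Average over $w$ and apply Lemma 2 with amplitude $a/2$. Jensen's inequality gives $\sum_b|P_bu|^{-1}\ge D^{3/2}|u|^{-1}$ for $u\in\mathbb R^d$, so
$$\sqrt{DS}\ge\tfrac12a\kappa D^{3/2}\,\Theta(V).$$
By Lemma 1, we can let $V\to V_0$ in $C^2$ through regular potentials. Lower semicontinuity of $\Theta$ then gives the first inequality in (4), with $c_0=\kappa^2/100$.

The bound $M_{ii}\ge1/N$, Jensen's inequality and (7) give $\Theta(V_0)\ge N^{-1}\mathcal E(V_0)^{-1/2}$. This is the second inequality. Corollary 1 follows from $S\,\mathcal E(V_0)\ge c_0a^2d^2/N^2$. ∎

**Lemma 1 (Regular potentials are dense).** In the setting of Theorem 1, for every $\theta>0$ there is a regular $V$ with $\|V-V_0\|_{C^2}\le\theta$.

**Proof.** Fix $\chi\in C_c^\infty((-2,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^d$. Let $(\varphi_n)$ enumerate two families:

- the functions $c\,l^{-2}2^{-l}(x-z)_\alpha\,\chi(2^l(x-z))$, for $l\ge1$, $z\in2^{-l}\mathbb Z^d$ and $\alpha\le d$;
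- a sequence in $C_c^\infty$ whose span is dense in $C_c^\infty$ for the uniform $C^1$ norm, and whose $C^2$ norms sum to at most $c$.

Let $V_\zeta=V_0+\sum_n\zeta_n\varphi_n$, with $\zeta_n$ independent and uniform on $[-1,1]$. Level $l$ of the first family contributes $O(cl^{-2})$ in $C^2$. For small $c$, we thus have $V_\zeta\in C^2$ and $\|V_\zeta-V_0\|_{C^2}\le\theta$. We show that almost every $V_\zeta$ is regular. Write $F_\zeta$ for its vector field.

*Property (R1).* Fix $i$, $b$ and a configuration $X$ of distinct points. Let $\varrho=\min\{1,\min_{j\ne i}|x^i-x^j|\}$. Take the least $l$ with $4\sqrt d\,2^{-l}<\varrho$, and a point $z\in2^{-l}\mathbb Z^d$ nearest to $x^i$.

Consider the three functions indexed by $(l,z,\alpha)$ with $\alpha$ in the $b$-th triple. Their gradients equal $cl^{-2}2^{-l}e_\alpha$ at $x^i$ and vanish at the other particles. Given all other coefficients, $P_bF^i_\zeta(X)$ is therefore uniform on a cube in $\mathbb R^3$ of side at least $cl^{-2}2^{-l}/N$. Since $|y|^{-2}$ is locally integrable in $\mathbb R^3$,
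$$\mathbb E_\zeta|P_bF_\zeta^i(X)|^{-2}\le Cl^44^l\le C\varrho^{-5/2}.$$

By Liouville's formula, the density of $X(t)$ at the image of $X_0$ is at most $p_0^N(X_0)e^{C(1+|X_0|)}$. Also $1+|X(t)|\le C(1+|X_0|)$. So the law of $X(t)$, weighted by $e^{C|X_0|}$, has density at most $C'e^{-c'|X|^2}$. This holds uniformly in $\zeta$ and $t\le T$, for either start. Consequently
$$\sup_{t\le T}\mathbb E_\zeta\mathbb E\big[e^{C|X_0|}|P_b\dot x^i(t)|^{-2}\big]\le C''\int e^{-c'|X|^2}\varrho(X)^{-5/2}\,dX,$$
which is finite because $d\ge3$. Taking integer values of $C$ proves (R1) for almost every $\zeta$.

*Property (R2).* We first discard two null sets.

For $i\ne j$, the subspace $\{P_bx^i=P_bx^j\}$ has codimension three. The initial points whose trajectories meet it form a $C^1$ image of a space of dimension $dN-2$. They are therefore a null set.

Next fix $X_0,i,j,b$, allowing $i=j$, and consider
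$$f(\zeta,s,t)=P_b(x^i(t)-x^j(s)).$$
This map is $C^1$ in $(s,t)$ and any finite set of coefficients. Call a zero of $f$ *transversal* if $\partial_tf,\partial_{\zeta_1}f,\dots,\partial_{\zeta_n}f$ span $\mathbb R^3$ for some $n$. Fix $n$ and freeze the later coefficients. The corresponding zeros form a $C^1$ manifold of dimension $n-1$, whose projection to $(\zeta_1,\dots,\zeta_n)$ is null. By Fubini's theorem, almost every $(\zeta,X_0)$ has no transversal zero.

Take $(\zeta,X_0)$ outside these null sets with $Q<\infty$, and suppose that injectivity fails for some $b$. Projected particles never meet at equal times, and their velocities never vanish. So for coincidences $P_bx^i(t)=P_bx^j(s)$ with $s<t$, the gap $t-s$ is bounded below. By compactness we may choose a coincidence with minimal $t$. Then $(l,r)\mapsto x^l(r)$ is injective on $[N]\times[0,t)$. We show that this zero is transversal, which is a contradiction.

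Let $e\in\mathbb R^3$ be orthogonal to $\partial_tf$ and to every $\partial_{\zeta_n}f$. Put $\bar e=P_b^\top e$, so that $\bar e\cdot\dot x^i(t)=0$. Variation of constants and density of the second family give
$$\sum_l\int_0^tq_l(r)\cdot\nabla\varphi(x^l(r))\,dr=0\qquad\text{for all }\varphi\in C_c^\infty,$$
where $q_l(r)=G_{il}(t,r)^\top\bar e-\mathbf 1_{r<s}\,G_{jl}(s,r)^\top\bar e$.

For all but finitely many $r\in(s,t)$, the point $x^i(r)$ is visited only by the pair $(i,r)$ in $[N]\times[0,t]$. For such an $r$ and a vector $\mathsf n\perp\dot x^i(r)$, test with
$$\varphi(x)=\mathsf n\cdot(x-x^i(r))\,\chi\big((x-x^i(r))/\delta\big).$$
Dividing by $\delta$ and letting $\delta\to0$ gives
$$(q_i(r)\cdot\mathsf n)\int_{\mathbb R}\chi(u\,\dot x^i(r))\,du=0.$$
Thus $q_i(r)$ is a multiple of $\dot x^i(r)$. Letting $r\uparrow t$ shows that $M_{ii}\bar e$ is a multiple of $\dot x^i(t)\ne0$. It is also orthogonal to this vector, so $e=0$. ∎

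**Lemma 2 (Response to ripples).** Let $V$ be regular and $a>0$. Put $V_\delta=V+a\delta^2w(\cdot/\delta)$ and $\phi_\delta=(\nabla w)(\cdot/\delta)$, and let $\mu_\delta$ be the annealed measure for $V_\delta$. Then
$$\lim_{\delta\to0}\mathbb E_w\,\mu_\delta(\mathcal A_{V_\delta}\phi_\delta)=\frac{a\kappa}{NT}\sum_{i,b}\mathbb E\int_0^T\frac{M_{ii}}{|P_b\dot x^i|}\,dt, \tag{9}$$
where the right side is evaluated along the dynamics for $V$.

**Proof.** We have
$$\mathcal A_{V_\delta}\phi_\delta(y)=\delta^{-1}\Delta w(y/\delta)-\nabla V_\delta(y)\cdot\nabla w(y/\delta).$$
With an exact start, the initial densities for $V_\delta$ and $V$ have ratio $1+O(\delta^2)$ uniformly. Replacing one by the other changes the left side of (9) by $O(\delta)$. We may therefore let the trajectory $Y$ for $V_\delta$ and the trajectory $X$ for $V$ start at the same point $X_0$, independent of $w$.

Fix $X_0$ with $Q<\infty$ and the injectivity in (R2). Let $\Lambda$ denote any bound of the form $e^{C(1+|X_0|)}$, with $C$ independent of $X_0$, $w$ and $\delta\le1$.

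*Step 1: occupation times.* Set
$$\tau=\max_{i,b}\ \sup_{y\in\mathbb R^3}\mathrm{Leb}\{t\in[0,T]:|P_bx^i(t)-y|<\delta\}.$$
Let $z(t)=P_bx^i(t)-y$, and let $\Pi$ be the nearest-point projection onto the centered ball of radius $\delta$. Since $\Pi$ is monotone, $\frac d{dt}\Pi(z)\cdot\dot z/|\dot z|^2\ge\mathbf 1_{|z|<\delta}$ almost everywhere. Integrate by parts, using $|\Pi|\le\delta$ and
$$\Big|\frac d{dt}\frac{\dot z}{|\dot z|^2}\Big|=\frac{|\ddot z|}{|\dot z|^2}\le\frac\Lambda{|\dot z|^2}.$$
This yields
$$\tau\le\min\{T,\ \Lambda(1+Q)\delta\}. \tag{10}$$

*Step 2: cancellation.* Let $W(r)=f(r)\,(\partial^\alpha w)(x^i(r)/\delta)$, where $|\alpha|\le4$, and $f$ does not depend on $w$ and satisfies $|f|\le\Lambda$. Given the shifts, $\int_s^tW$ is a linear combination of the signs. Each coefficient is at most $\Lambda\tau$ in absolute value, and the absolute values sum to at most $\Lambda(t-s)$. Khintchine's inequality gives
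$$\Big\|\int_s^tW\,dr\Big\|_{L^4_w}\le\Lambda\sqrt{\tau(t-s)}. \tag{11}$$

Call a process $p$ *small* if $\|p(t)\|_{L^4_w}\le\Lambda\sqrt\tau$ and $\|p(t)-p(s)\|_{L^4_w}\le\Lambda\sqrt{\tau|t-s|}$ for all $s,t$. For small scalar processes $p_1,p_2$, we claim that
$$\mathbb E_w\Big|\int_0^TWp_1p_2\,dt\Big|\le\Lambda\tau^{5/4}. \tag{12}$$
Divide $[0,T]$ into $n=\lceil\sqrt{T/\tau}\rceil$ equal intervals. Freezing $p_1,p_2$ at the left endpoints costs $\Lambda\tau n^{-1/2}$. By Hölder's inequality and (11), the frozen terms contribute at most $\Lambda\tau^{3/2}n^{1/2}$ in total. This proves (12), with no independence required.

*Step 3: expansion.* Put $\eta=(Y-X)/\delta$ and
$$g=(\nabla w(x^i/\delta))_i,\qquad H=\mathrm{diag}(\nabla^2w(x^i/\delta))_i,\qquad q=(\nabla\Delta w(x^i/\delta))_i.$$
By (1),
$$\dot\eta=\delta^{-1}(F(Y)-F(X))-aM(Y)\nabla w(X/\delta+\eta),\qquad\eta(0)=0.$$
Hence $|\dot\eta+aM(X)g|\le C(1+|X_0|)|\eta|$. Gronwall's inequality gives $|\eta|\le\Lambda$. Combined with (11), it also shows that $\eta$ is small. Taylor expansion gives
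$$\big|\dot\eta-DF(X)\eta+aMg+aMH\eta\big|\le C|\eta|^2+\omega_\delta|\eta|, \tag{13}$$
where $M=M(X)$. The number $\omega_\delta\le\Lambda$ does not depend on $w$. It tends to zero because $DF$ is continuous and $|Y-X|\le\Lambda\delta$.

Define $\lambda(s)=\int_s^TJ(t,s)^\top q(t)\,dt$. It solves $\dot\lambda=-q-DF(X)^\top\lambda$, and it is small by (11). Since $\eta(0)=\lambda(T)=0$,
$$\int_0^Tq\cdot\eta\,dt=\int_0^T\lambda\cdot(\dot\eta-DF(X)\eta)\,dt.$$

Now expand $\sum_i\int_0^T\Delta w(x^i/\delta+\eta^i)\,dt$ to second order in $\eta$, and take $\mathbb E_w$.

- The zeroth-order term has mean zero.
- The quadratic term is $O(\Lambda\tau^{5/4})$ by (12), and the remainder is $O(\Lambda\tau^{3/2})$.
- The linear term is $\int q\cdot\eta$, into which we insert (13). The part $\int\lambda\cdot MH\eta$ is $O(\Lambda\tau^{5/4})$ by (12). The error in (13) contributes $O(\Lambda(\tau^{3/2}+\omega_\delta\tau))$.

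Therefore
$$\mathbb E_w\sum_i\int_0^T\Delta w(y^i/\delta)\,dt=\mathcal M_\delta+O\big(\Lambda\tau(\tau^{1/4}+\omega_\delta)\big),\qquad\mathcal M_\delta=-a\,\mathbb E_w\int_0^T\lambda\cdot Mg\,ds. \tag{14}$$

*Step 4: the limit.* The covariance of $w$ gives
$$\mathcal M_\delta=a\sum_{i,j,b}\iint_{0<s<t<T}\mathrm{tr}\Big[P_bG_{ij}(t,s)P_b^\top\,(\nabla^2\Delta\Gamma)\Big(\frac{P_b(x^i(t)-x^j(s))}\delta\Big)\Big]\,ds\,dt .$$
Since $\Gamma$ is supported in the unit ball, $|\mathcal M_\delta|\le\Lambda\tau$.

The projected paths are disjoint compact arcs, so the terms with $i\ne j$ vanish for small $\delta$. Each path is injective with nonvanishing velocity, so $|P_b(x^i(t)-x^i(s))|\ge c(X_0)|t-s|$. Substituting $t=s+\delta r$ and using that $\Gamma$ is radial, we obtain
$$\frac{\mathcal M_\delta}\delta\to a\sum_{i,b}\int_0^TM_{ii}\int_0^\infty(\Delta^2\Gamma)(rP_b\dot x^i(s))\,dr\,ds=a\kappa\sum_{i,b}\int_0^T\frac{M_{ii}}{|P_b\dot x^i|}\,ds.$$

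By (10), both terms on the right of (14), divided by $\delta$, are bounded by $\Lambda(1+Q)$, and the second tends to zero. Property (R1) allows us to integrate over $X_0$ by dominated convergence.

Finally,
$$\nabla V_\delta(y^i)\cdot\nabla w(y^i/\delta)=\nabla V(x^i)\cdot\nabla w(x^i/\delta)+O(\Lambda(|\eta|+\delta)).$$
The first term on the right has $w$-mean zero. The second has $w$-mean $O(\Lambda(\sqrt\tau+\delta))$, whose expectation over $X_0$ tends to zero. This proves (9). ∎

### C.2 Divergence near the Gaussian

In this subsection $V=V_\gamma$, $\mathcal A\phi=\nabla\cdot\phi-x\cdot\phi$ and $k\in C_b^\infty$. The reproducing property gives $\|\phi\|_{C^n}\le C_n\|\phi\|_{\mathcal H}$ for every $n$. We write $A\lessapprox A'$ if, for every $\theta>0$, we have $A\le N^\theta A'$ once $N\ge N_0(\theta,\epsilon,d,k)$.

Let $\|f\|_n^2=\sum_{|\alpha|\le n}\gamma(|\partial^\alpha f|^2)$. In the orthonormal Hermite basis $(H_\alpha)$ of $L^2(\gamma)$, this is equivalent to $\sum_\alpha(1+|\alpha|)^n\hat f_\alpha^2$. Fix $m=d+1$, let $\|\cdot\|_{-m}$ be the dual norm, and put $\xi_t=\rho_t^N-\gamma$. If $X_0\sim\gamma^{\otimes N}$, then
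$$\mathbb E\|\xi_0\|_{-m}^2\le C\sum_{\alpha\neq0}(1+|\alpha|)^{-m}\,\mathbb E\,\xi_0(H_\alpha)^2\le\frac CN.$$
Hence the event
$$\Omega_N=\big\{\max_i|x^i(0)|\le\log N,\ \ \|\xi_0\|_{-m}\le N^{-1/2}\log N\big\}$$
has probability tending to one.

**Proof of Theorem 2 and Corollary 2.** Let $p=2$ for the Gaussian kernel and $p=1$ otherwise. On $\Omega_N$, Lemma 3 and (7) show that the mean of $|\dot x^i(t)|^2$ over $i\in[N]$ and $t\in[T_0/2,T_0]$ is $\lessapprox1/(NT_0^p)$. Jensen's inequality and $M_{ii}\ge1/N$ give
$$\Theta(V_\gamma)\gtrapprox\frac{T_0}T\cdot\frac1N\cdot(NT_0^p)^{1/2}.$$
Theorem 1 now gives $\sup\mathcal F\gtrapprox a^2T_0^{2+p}/(NT^2)$, which proves Theorem 2. Corollary 2 follows by substituting the stated values of $T$ and $\nu$ and letting $\epsilon\downarrow0$. ∎

**Lemma 3 (Decay of the speed).** Let $1\le T_0\le\nu N^{1-\epsilon}$ and $\mathcal I(t)=I_{\nu,\mathrm{Stein}}(\rho^N_t|\gamma)$. On $\Omega_N$,
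$$\int_0^{T_0}\mathcal I\,dt\lessapprox\frac1N. \tag{15}$$
For the Gaussian kernel we also have, on $\Omega_N$,
$$\int_0^{T_0}t\,\rho_t^N(|v_t|^2)\,dt\lessapprox\frac1N. \tag{16}$$

**Proof.** Split the Hermite expansion at degree $N^{2\theta/(m+1)}$. This shows that for each $\theta>0$ there are $n$ and $C$ with
$$\|f\|_{m+1}\le CN^\theta\|f\|_0+CN^{-1}\|f\|_n. \tag{17}$$

*Step 1: the transport map stays near the identity.* Let $R=\log N$. Multiply $v_t$ by a smooth cutoff that equals one on $\{|x|\le2R\}$, vanishes outside $\{|x|\le3R\}$, and has derivatives bounded uniformly in $N$. Call the product $\tilde v_t$ and its flow $\Phi_t$.

Let $L(t)=\int_0^t\|v_s\|_{\mathcal H}\,ds$. Let $t_*\le T_0$ be maximal with $L(t_*)\le N^{-\epsilon/3}$, and consider $t\le t_*$. The particles stay in $\{|x|\le R+1\}$, so $x^i(t)=\Phi_t(x^i(0))$. Differentiating the flow equation gives $\|\Phi_t-\mathrm{id}\|_{C^n}\le C_nL(t)$. Define
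$$\Psi_t=\int_0^t(\mathcal A\tilde v_s)\circ\Phi_s\,ds=\log\det D\Phi_t-\tfrac12|\Phi_t|^2+\tfrac12|x|^2 .$$
For each fixed $n$ and large $N$, we have $\|\Psi_t\|_{C^n}\le C_nRL(t)\le1$. A change of variables gives
$$\gamma\big((f\circ\Phi_t)\,e^{\Psi_t}\big)=\gamma(f). \tag{18}$$
In particular, $\gamma(\Psi_t)=-\gamma(e^{\Psi_t}-1-\Psi_t)\le-\frac13\|\Psi_t\|_0^2$.

By (7), $\int_0^t\mathcal I\,ds=\rho_0^N(\Psi_t)$. Using (17) and the definition of $\Omega_N$, we get
$$\int_0^t\mathcal I\,ds+\tfrac13\|\Psi_t\|_0^2\le\xi_0(\Psi_t)\lessapprox N^{-1/2}\big(\|\Psi_t\|_0+N^{-1}\big).$$
Young's inequality yields $\int_0^t\mathcal I\,ds+\|\Psi_t\|_0^2\lessapprox1/N$. Since $\nu\|v\|_{\mathcal H}^2\le\mathcal I$,
$$L(t_*)^2\le\frac{T_0}\nu\int_0^{t_*}\mathcal I\,ds\lessapprox N^{-\epsilon}.$$
For large $N$ this gives $L(t_*)<N^{-\epsilon/3}$. Hence $t_*=T_0$, which proves (15).

The chain rule and (18) give $\|f\circ\Phi_t\|_m\le C\|f\|_m$ and
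$$\xi_t(f)=\xi_0(f\circ\Phi_t)+\gamma\big((1-e^{\Psi_t})\,f\circ\Phi_t\big).$$
Consequently,
$$\sup_{t\le T_0}\|\xi_t\|_{-m}\lessapprox N^{-1/2}. \tag{19}$$

*Step 2: a second dissipation inequality.* Differentiate (2) at its maximizer to obtain
$$\dot{\mathcal I}=2\rho_t^N(v\cdot\nabla\mathcal Av)-(1-\nu)\rho_t^N(v\cdot\nabla|v|^2).$$
By (7), the last term is at most $C\|v\|_{\mathcal H}\,\mathcal I$ in absolute value. Gaussian integration by parts gives $\gamma(v\cdot\nabla\mathcal Av)=-\|\mathcal Av\|_0^2$. By (19), (17) and $\|\mathcal Av\|_n\le C_n\|v\|_{\mathcal H}$,
$$|\xi_t(v\cdot\nabla\mathcal Av)|\lessapprox N^{-1/2}\|v\|_{\mathcal H}\big(\|\mathcal Av\|_0+N^{-1}\|v\|_{\mathcal H}\big).$$
For large $N$, Young's inequality therefore gives
$$\dot{\mathcal I}\le-\|\mathcal Av\|_0^2+\alpha(t)\,\mathcal I,\qquad\alpha(t)=C\|v_t\|_{\mathcal H}+\frac{N^{\epsilon-1}}\nu .$$
Here $\int_0^{T_0}\alpha\,dt\le C+1$. Integrating the derivative of $t\,\mathcal I(t)\,e^{-\int_0^t\alpha}$, we find
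$$\int_0^{T_0}t\,\|\mathcal Av_t\|_0^2\,dt\le C'\int_0^{T_0}\mathcal I\,dt\lessapprox\frac1N. \tag{20}$$

*Step 3: from $\mathcal Av$ to $v$.* Let $k$ be Gaussian. The set $\mathcal K=\{\phi\in\mathcal H:\mathcal A\phi=0\}$ is a closed subspace. Write $v=u+z$ with $u\in\mathcal K^\perp$ and $z\in\mathcal K$. Testing (6) with $z$ gives
$$\nu\|z\|_{\mathcal H}^2+(1-\nu)\rho^N_t(v\cdot z)=0.$$
Thus $\rho_t^N(v\cdot z)\le0$; when $\nu=1$ this holds because $z=0$. Cauchy–Schwarz then gives $\rho_t^N(|v|^2)\le\rho_t^N(|u|^2)$.

By (19) and (17),
$$|\xi_t(|u|^2)|\lessapprox N^{-1/2}\|u\|_{\mathcal H}\big(\|u\|_0+N^{-1}\|u\|_{\mathcal H}\big).$$
Combine this with Lemma 4, $\mathcal Au=\mathcal Av$ and $\|u\|_{\mathcal H}\le\|v\|_{\mathcal H}$. We obtain
$$\rho_t^N(|v|^2)\lessapprox\|u\|_0^2+\frac{\|u\|_{\mathcal H}^2}N\lessapprox\|\mathcal Av\|_0^2+\frac{\mathcal I}{N\nu}.$$
Multiply by $t$ and integrate. Since $T_0\le N\nu$, the bounds (15) and (20) give (16). ∎

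**Lemma 4 (Coercivity).** For the Gaussian kernel there is $C=C(d,\ell)$ such that $\|u\|_0\le C\|\mathcal Au\|_0$ for all $u\in\mathcal K^\perp$.

**Proof.** The space $\mathcal K^\perp$ is the closed span of the representers of the functionals $\phi\mapsto\mathcal A\phi(y)$. With $\vartheta=(1+\ell^2)^{-1}\in(0,1)$, these representers are
$$\nabla_yk(x,y)-y\,k(x,y)=-(1+\ell^2)(\nabla_x+\vartheta x)k(x,y).$$
Both sides of the claimed inequality are continuous on $\mathcal H$. It therefore suffices to treat $u=\nabla g+\vartheta xg$ with $g$ a Schwartz function. Subtracting a multiple of $e^{-\vartheta|x|^2/2}$ from $g$ does not change $u$, so we may assume $\gamma(g)=0$.

Let $f=-\mathcal Au$ and $\partial_j^*=x_j-\partial_j$. Then $f=\sum_j\partial_j^*\big((1+\vartheta)\partial_j+\vartheta\partial_j^*\big)g$. The Hermite components of degree $n\ge1$ satisfy
$$f_n=(1+\vartheta)\,n\,g_n+\vartheta\sum_j(\partial_j^*)^2g_{n-2},\qquad g_0=g_{-1}=0.$$
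Induction on $n$ gives $\sum_{n\le d}\|g_n\|_0^2\le C\|f\|_0^2$. Since $\|\nabla g\|_0^2=\sum_nn\|g_n\|_0^2$, it follows that
$$d\|g\|_0^2\le\|\nabla g\|_0^2+C\|f\|_0^2,\qquad\|g\|_0\le\|\nabla g\|_0.$$
Integration by parts gives
$$\gamma(gf)=\gamma(\nabla g\cdot u)=\|\nabla g\|_0^2+\tfrac\vartheta2\big(\|xg\|_0^2-d\|g\|_0^2\big).$$
Therefore
$$\tfrac12\|\nabla g\|_0^2+\tfrac\vartheta2\|xg\|_0^2\le\|\nabla g\|_0\|f\|_0+C\|f\|_0^2.$$
This bounds $\|\nabla g\|_0$ and $\|xg\|_0$, and hence $\|u\|_0$, by a constant times $\|f\|_0$. ∎

### C.3 A fixed target

**Proof of Theorem 3.** Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $\{|x|\le1/8\}$ and supported in $\{|x|<1/4\}$. Put $\chi_R(x)=\chi(x/R-e_1)$. For a potential $W$, define
$$W^R=(1-\chi_R)W+\chi_R\,R^2/2,$$
which is constant on the ball of radius $R/8$ around $Re_1$.

Suppose $W$ satisfies Assumption 2 and is within distance one of $V_\gamma$ in $C^2$ outside a compact set. For large $R$, the Hessian of $W^R$ on the support of $\chi_R$ is bounded by a constant depending only on $\chi$.

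*Step 1: for fixed $N,\nu,T$, we have $\Theta(W^R)\to\infty$ as $R\to\infty$.* Constants in this step do not depend on $R$. Consider the event that $|x^1(0)-Re_1|\le1$ and $|x^j(0)|\le1$ for $j\ge2$. Its probability is at least $e^{-R^2/2-CR}$.

As long as $|x^1-Re_1|\le2$, we have $\nabla W^R(x^1)=0$. By (1) and Gronwall's inequality, the other particles then have positions and speeds bounded by $C$ up to time $T$. The first row of $K_\nu^{-1}\dot X$ reads
$$\Big(\nu+\frac{1-\nu}N\Big)\dot x^1=\frac1N\sum_{j\ge2}\Big[\nabla_2k(x^1,x^j)-k(x^1,x^j)\big(\nabla W^R(x^j)+(1-\nu)\dot x^j\big)\Big].$$
Thus $|\dot x^1|\le e^{-R^2/(2\ell^2)+CR}$. For large $R$, particle 1 remains within distance two of $Re_1$ throughout $[0,T]$. Since $M_{11}\ge1/N$ and $\ell<1$,
$$\Theta(W^R)\ge N^{-2}\exp\Big(\frac{R^2}2\big(\ell^{-2}-1\big)-CR\Big)\to\infty .$$

*Step 2: iteration.* Let $(N_j)$ list every positive integer infinitely often. Write $\mathcal F_N$ for $\mathcal F$ with parameters $(N,\nu_N,T_N)$, and start from $W_0=V_\gamma$.

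At stage $j$, choose $a_j\le2^{-j}$ and then a large $R_j\ge2R_{j-1}$. Step 1 and Theorem 1 provide
$$W_j\in\mathcal V_{a_j}\big(W_{j-1}^{R_j}\big)\qquad\text{with}\qquad\mathcal F_{N_j}(W_j)>j.$$
By lower semicontinuity, there are a ball and a tolerance $\theta_j>0$ with the following property. Every potential satisfying Assumption 2 that is within $\theta_j$ of $W_j$ in $C^1$ on that ball also has $\mathcal F_{N_j}>j$. At later stages $i>j$, require that $a_i\le2^{-i}\theta_j$ and that $\chi_{R_i}$ vanishes on this ball.

The supports of the $\chi_{R_j}$ are disjoint and tend to infinity, and $\sum_ja_j\le1$. Hence $W_j$ converges in $C^2_{\rm loc}$ to a potential $V$ with bounded Hessian. On the support of $\chi_R$ we have $|x|^2/4\le R^2/2\le|x|^2$, so $|x|^2/4-1\le V\le|x|^2+1$. By construction, $\mathcal F_{N_j}(V)>j$ for every $j$. Each $N$ occurs infinitely often, so $\mathcal F_N(V)=\infty$. ∎

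## D Proofs for Section 3

**Proof of Theorem 4.** The field $F$ is locally Lipschitz and has linear growth. For each $X_0$, the piecewise constant Euler trajectory therefore converges to $X$ uniformly on $[0,T]$. By bounded convergence, $\frac1n\sum_{j<n}\mu_j^N$ converges weakly to $\mu_{av}^N$. By (8), $I(\cdot|\pi_V)$ is convex and weakly lower semicontinuous. Convexity gives the first inequality, and lower semicontinuity gives the second. ∎
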